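\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\newtheorem{ques}[thm]{Question}
\newtheorem{step}{Step}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\pol}{\C\langle X\rangle}

\begin{document}

\title[Computing Moments without Expanding Products]
{Computing Moments of Polynomials in Free Semicircular Elements
without Expanding Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mizuta showed that the $M$-th moment of a polynomial of degree $d\geq1$
with $m_p$ monomials in $n$ free standard semicircular elements can be
computed with $O(d^4m_p^3nM^3)$ arithmetic operations. We give a short
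proof, starting from the definition of freeness, with the bound
$O(d^3m_p^3M^3)$. The algorithm is the naive computation in Fock space
with one change: the result of a creation operator is given a name
instead of being expanded. The same method recovers Mizuta's finer bound
for a polynomial given by a matrix representation.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}\label{introduction}

\noindent By Cram\'er's theorem \cite{Cr36}, independent random variables
with a Gaussian sum are themselves Gaussian. Bercovici and Voiculescu
\cite{BV95} showed that the analogous statement for free random variables
and the semicircle law is false. This led Mizuta \cite{Mi19} to ask
whether a polynomial in free semicircular elements must be linear if it
is itself standard semicircular. A candidate can be tested against the
semicircular moments, provided that its own moments are within reach.

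\begin{ques}\label{question}
Let $s=(s_1,\dots,s_n)$ be free standard semicircular elements and let
$p$ be a non-commutative polynomial with complex coefficients. How much
work is needed to find $\tau(p(s)^M)$?
\end{ques}

As in \cite{Mi19}, an arithmetic operation in $\C$ has unit cost. We
assume that $p$ is not constant, and write $d$ for its degree and $m_p$
for the number of its monomials. Multiplying out $p^M$ gives $m_p^M$
terms. The main result of \cite{Mi19} is that
\begin{equation}\label{old}
 O(d^4m_p^3nM^3)
\end{equation}
operations suffice. It is deduced from the finer estimate
\begin{equation}\label{oldfine}
 O(dnN^3M^3),
\end{equation}
which counts the work done once an $N\times N$ matrix representation of
the powers of $p-p(0)$ is available; see \eqref{representation}. The
representation may in particular be one of minimum size.

We prove both results, with $O(d^3m_p^3M^3)$ in place of \eqref{old}
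(Theorem \ref{main}) and $O(nN^3(d+M^3))$ in place of \eqref{oldfine}
(Theorem \ref{fine}). In Fock space, $s_i$ is the sum of an operator
which writes the letter $X_i$ and an operator which erases it. We never
carry out the writing. We give the result a new name, and note what
erasing the letter would return. After $t$ steps every vector is a
combination of $t+1$ names, so $t$ steps cost $O(t^3)$ operations. This
is the whole proof of \eqref{old}. The proof of \eqref{oldfine} adds only
a conversion of the input by Gaussian elimination.

Section \ref{related} discusses earlier methods and the origin of the
ideas used here. Section \ref{preliminaries} derives the Fock space model
from the definition of freeness. Section \ref{algorithm} gives the
algorithm and counts its operations.

\section{Related Work}\label{related}

\noindent We describe the known approaches to Question \ref{question},
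and then the work in parsing theory to which our algorithm is closest.

\subsection{Algebraic Systems and Linearization}

The proof in \cite{Mi19} encodes the powers of $p-p(0)$ by matrices over
$\C[z]$. It combines them with the algebraic equation of Shlyakhtenko and
Skoufranis for semicircular moments \cite[Lemma 5.12]{SS15}, using
Sch\"utzenberger's theorem on Hadamard products \cite{Sc62}. The
resulting quadratic system is iterated modulo $z^{M+1}$, and a further
argument bounds the number of iterations.

The shortest other route that we know is operator-valued. One replaces
$p$ by a matrix $\Lambda=A_0\otimes1+\sum_iA_i\otimes s_i$ of degree one;
see \cite{BMS17,LS23} for linearization methods. The entrywise
expectations $C_k$ of $\Lambda^k$ satisfy
\[
 C_k=C_{k-1}A_0+\sum_{i=1}^n\sum_{j=0}^{k-2}C_jA_iC_{k-2-j}A_i.
\]
This recursion belongs to the theory of operator-valued semicircular
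elements \cite{Sp98}. Wang, Lau and Zhou
\cite[Lemmas 6.1 and 6.2]{WLZ26} use it to compute the moments of
$\Lambda$ in polynomial time. To answer Question \ref{question} in this
way, one has to construct $\Lambda$, relate its moments to those of $p$,
and derive the recursion from the non-crossing pairing formula or the
Schwinger--Dyson equation.

Our proof of Theorem \ref{main} has none of these three stages. It
applies $p$ as it is written, one letter at a time, and uses no recursion
for moments. Its only input from free probability is Proposition
\ref{fock}.

\subsection{Shared Stacks}

A word can be viewed as a stack, on which the creation and annihilation
operators push and pop. Lang \cite{La74} simulates a non-deterministic
pushdown automaton in cubic time by letting its exponentially many stacks
share their common parts. Tomita's graph-structured stack \cite{To87} is
a related device, and DuSell and Chiang \cite{DC20} give a weighted form
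of Lang's algorithm. The table in Section \ref{algorithm} is this idea
expressed in linear algebra. Neither the sharing of stacks nor the Fock
space model is new. Our contribution is the observation that together
they answer Question \ref{question} in a few lines. No result about
automata is used.

\section{Preliminaries}\label{preliminaries}

\noindent We recall the definitions and prove the one standard fact that
we need.

\subsection{Free Probability}

Let $\mathcal M$ be a von Neumann algebra with a faithful normal tracial
state $\tau$.

\begin{defn}\label{free}
Self-adjoint elements $s_1,\dots,s_n\in\mathcal M$ are \emph{free} if
\[
 \tau\bigl(P_1(s_{i_1})\cdots P_r(s_{i_r})\bigr)=0
\]
whenever $r\geq1$, neighbouring indices $i_j$ are different, and the
polynomials $P_j$ satisfy $\tau(P_j(s_{i_j}))=0$. They are \emph{standard
semicircular} if each has the distribution
$\frac1{2\pi}\sqrt{4-x^2}\,dx$ on $[-2,2]$.
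\end{defn}

From now on $s=(s_1,\dots,s_n)$ has both properties.

\subsection{The Fock Space Model}

Let $\pol$ be the algebra of polynomials in non-commuting letters
$X_1,\dots,X_n$, and let $f(0)$ denote the constant term of $f$. Define
linear operators $D_i$ and $S_i$ on $\pol$ by
\begin{equation}\label{operators}
 D_i1=0,\qquad D_i(X_jf)=\delta_{ij}f,\qquad S_if=X_if+D_if,
\end{equation}
and put $S=(S_1,\dots,S_n)$. The next statement is Voiculescu's Fock
space model \cite{Vo85}. The proof uses the familiar products of
Chebyshev polynomials; compare \cite[Section 5]{BS98}.

\begin{prop}\label{fock}
For every $P\in\pol$, the number $\tau(P(s))$ is the constant term of
$P(S)1$.
\end{prop}

\begin{proof}
Let $U_{-1}=0$, $U_0=1$ and $xU_k=U_{k+1}+U_{k-1}$ for $k\geq0$. Then
$U_k(2\cos\theta)=\sin((k+1)\theta)/\sin\theta$, so
\[
 \tau(U_k(s_i))=\frac2\pi\int_0^\pi\sin((k+1)\theta)\sin\theta\,d\theta=0
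 \qquad(k\geq1).
\]
Define a linear map $W:\pol\to\mathcal M$ by $W(1)=1$ and
\[
 W(X_{i_1}^{k_1}\cdots X_{i_r}^{k_r})
 =U_{k_1}(s_{i_1})\cdots U_{k_r}(s_{i_r}),
\]
where all $k_j\geq1$ and neighbouring indices are different. Freeness
gives $\tau(W(f))=f(0)$. For fixed $i$, every word has the form $X_i^kG$
with $k\geq0$ and $G$ not beginning with $X_i$, and its image is
$U_k(s_i)W(G)$. The recurrence for $U_k$ therefore says that
$s_iW(f)=W(S_if)$. Hence $P(s)=W(P(S)1)$, and we apply $\tau$.
\end{proof}

\section{Algorithm}\label{algorithm}

\noindent By Proposition \ref{fock}, it is enough to start from the
polynomial $1$, apply $p(S)$ to it $M$ times, and read the constant term.
The polynomials met on the way may have exponentially many monomials, so
we express them in a spanning family which grows with the computation.

\subsection{Polynomials Given by Their Monomials}

Let $\ell$ be the sum of the degrees of the monomials of $p$. Then
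$1\leq\ell\leq dm_p$ and $m_p\leq\ell+1$.

\begin{step}[Set up a table]\label{table}
A \emph{table of size $t$} describes polynomials $v_0,\dots,v_{t-1}$,
where $v_0=1$ and the others have constant term zero. It records each
$D_iv_k$ as a linear combination of $v_0,\dots,v_{k-1}$, a blank entry
meaning zero. The $v_k$ are never written out in monomials, and they need
not be linearly independent.

A polynomial $f$ is \emph{stored} if we hold a list of scalars $(a_k)$
with $f=\sum_ka_kv_k$. In that case $f(0)=a_0$. Lists are padded with
zeros when the table grows. We begin with the table of size $1$, in which
the polynomial $1=v_0$ is stored.
\end{step}

\begin{step}[Apply one operator $S_i$]\label{letter}
Let $f=\sum_{k<t}a_kv_k$ be stored in a table of size $t$. Add the new
element $v_t:=X_if$. Its constant term is zero, and by \eqref{operators}
its entries are already known: we copy the list of $f$ into the entry
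$D_iv_t$ and leave $D_jv_t$ blank for $j\neq i$. Now
\begin{equation}\label{update}
 S_if=v_t+\sum_{k<t}a_k\,D_iv_k.
\end{equation}
The sum is a linear combination of $t$ recorded lists, each of length at
most $t$. Thus $S_if$ is stored after $O(t^2)$ operations, and the size
of the table has grown by one.
\end{step}

\begin{step}[Apply $p(S)$ in $M$ rounds]\label{rounds}
Let $f$ be stored. For each monomial of $p$, apply its letters to $f$
from right to left by Step \ref{letter}, always extending the same table.
Then combine the $m_p$ results with the coefficients of $p$. This round
stores $p(S)f$ and uses Step \ref{letter} exactly $\ell$ times. Starting
from $f=1$, perform $M$ rounds, each on the output of the previous one.
After round $m$, report the coefficient of $v_0$.
\end{step}

\begin{thm}\label{main}
Let $p\in\pol$ be non-constant and given by its monomials. Steps
\ref{table}--\ref{rounds} compute $\tau(p(s)^m)$ for all $1\leq m\leq M$
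with $O(\ell^3M^3)$, and hence $O(d^3m_p^3M^3)$, arithmetic operations.
\end{thm}

\begin{proof}
Round $m$ stores $p(S)^m1$, whose constant term is $\tau(p(s)^m)$ by
Proposition \ref{fock}. The table never has size above $\ell M+1$, so
each of the $\ell M$ uses of Step \ref{letter} costs $O(\ell^2M^2)$. The
linear combinations which end the rounds cost $O(m_p\ell M^2)$ in total.
\end{proof}

This proves \eqref{old}.

\begin{exa}
Let $p=X_1X_2+X_2X_1$. The first round introduces $v_1=X_2v_0$,
$v_2=X_1v_1$, $v_3=X_1v_0$ and $v_4=X_2v_3$, and returns $f=v_2+v_4$. The
second round is
\begin{align*}
 v_5&:=X_2f,          & S_2f&=v_5+v_3,\\
 v_6&:=X_1(v_5+v_3),  & S_1S_2f&=v_6+v_0,\\
 v_7&:=X_1f,          & S_1f&=v_7+v_1,\\
 v_8&:=X_2(v_7+v_1),  & S_2S_1f&=v_8+v_0.
\end{align*}
It returns $2v_0+v_6+v_8$, so $\tau((s_1s_2+s_2s_1)^2)=2$.
\end{exa}

\begin{rmk}
An optional shortcut lowers the cost to $O(\ell^3M^2)$. Suppose that the
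$k$-th use of Step \ref{letter} applies $S_{i_k}$ to the list $w_k$,
which vanishes from position $k$ on. By \eqref{update}, the output has
the entry
\[
 \delta_{jk}+\sum_{j<h<k,\ i_h=i_k}(w_k)_h\,(w_h)_j
\]
at position $j$. Treat the monomials in the same order in every round, so
that $i_{k+\ell}=i_k$. If $a$ is a list in one round and $a'$ is its
counterpart in the next, then $a'_{j+\ell}=a_j$ for all $j\geq1$. Indeed,
both sides vanish for the inputs of the first two rounds, and the
relation is preserved by linear combinations and, inductively, by the
displayed formula. So after the first round only the positions
$0,\dots,\ell$ have to be computed, and the rest can be copied. Step
\ref{letter} then costs $O(\ell t)$ instead of $O(t^2)$.
\end{rmk}

\subsection{Polynomials Given by Matrices}

We turn to \eqref{oldfine}. Put $c=p(0)$ and $q=p-c$. The representation
used in \cite{Mi19} is a monoid homomorphism $\mu$ from words to
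$M_N(\C[z])$, with $N\geq2$, such that
\begin{equation}\label{representation}
 \sum_{k\geq1}z^kq^k=\sum_{F}\mu(F)_{1,N}\,F,
\end{equation}
where $F$ runs over all words. We need only $c$, $d$ and the scalar
matrices $A_i=\mu(X_i)|_{z=1}$, which are obtained by adding up
coefficients while $\mu$ is read. We convert these data into a Horner
scheme for $p$ and run it in the same table. The conversion is linear
algebra of the kind used to minimize representations of rational series
\cite[Chapter 2]{BR11}.

\begin{step}[Remove the geometric series]\label{unstar}
The operators $D_i$ extend to formal series in $X_1,\dots,X_n$, and
\[
 f=f(0)+\sum_iX_iD_if,\qquad D_i(fg)=(D_if)g+f(0)D_ig.
\]
Let $e_1,\dots,e_N$ be the standard columns, and consider the column of
series $h=\sum_F(\mu(F)|_{z=1})e_N\,F$. It satisfies $h(0)=e_N$ and
$D_ih=A_ih$. Each word occurs in only finitely many powers of $q$, so
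\eqref{representation} gives $h_1=q+q^2+\cdots$. For $g=h(1-q)$ we obtain
\[
 g_1=q,\qquad g(0)=e_N,\qquad D_ig=A_ig-e_ND_iq.
\]
Since $N\geq2$, the first coordinate of the last equation reads
$D_iq=e_1^TA_ig$. Therefore
\begin{equation}\label{closed}
 D_ig=B_ig,\qquad\text{where }B_i=A_i-e_Ne_1^TA_i.
\end{equation}
Only the matrices $B_i$ are computed in this step.
\end{step}

\begin{step}[Find a Horner scheme]\label{triangular}
Define spaces of row vectors by $E_0=\C e_1^T$ and
$E_{j+1}=\sum_iE_jB_i$. By \eqref{closed} we have $D_i(xg)=xB_ig$ for
every row $x$. Hence, for $x\in E_j$ and $j\leq d$, the series $xg$ is a
polynomial of degree at most $d-j$.

Compute bases of $E_0,\dots,E_d$, list them in the order
$E_d,E_{d-1},\dots,E_0$, and discard each vector which lies in the span
of its predecessors. Let $x_1,\dots,x_r$ be the remaining vectors, so
that $r\leq N$, and put $u_k=x_kg$. If $x_k$ came from $E_d$, then
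$D_iu_k=0$. If it came from $E_j$ with $j<d$, then $x_kB_i\in E_{j+1}$ is
a combination of $x_1,\dots,x_{k-1}$, and $D_iu_k$ is the same
combination of $u_1,\dots,u_{k-1}$. Also $e_1^T$ is a combination of
$x_1,\dots,x_r$. We thus find scalars $c_k=x_ke_N$, $b_{kij}$ and
$\beta_k$ with
\begin{equation}\label{horner}
 u_k=c_k+\sum_{i=1}^nX_i\sum_{j<k}b_{kij}u_j,
 \qquad p=c+\sum_{k=1}^r\beta_ku_k.
\end{equation}
Each basis comes from Gaussian elimination on at most $nN$ vectors of
length $N$, at a cost of $O(nN^3)$. Discarding costs $O(dN^3)$, and
solving for the scalars costs $O(nN^3)$. The total is $O(dnN^3)$.
\end{step}

\begin{step}[Run the scheme in the table]\label{run}
Step \ref{letter} can treat all letters at once. If $f_1,\dots,f_n$ are
stored, add the single element $v_t:=\sum_iX_if_i$ with entries
$D_iv_t=f_i$. Then $\sum_iS_if_i=v_t+\sum_iD_if_i$ is stored after
$O(nt^2)$ operations. Given a stored $f$, use this to store
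\[
 u_k(S)f=c_kf+\sum_{i=1}^nS_i\Bigl(\sum_{j<k}b_{kij}\,u_j(S)f\Bigr)
\]
for $k=1,\dots,r$ in turn, and then $p(S)f$ by \eqref{horner}. Perform
$M$ such rounds starting from $f=1$, and report the coefficient of $v_0$
after each.
\end{step}

\begin{thm}\label{fine}
Let $p\in\pol$ have degree $d\geq1$, and let $\mu$ be a representation of
size $N\geq2$ satisfying \eqref{representation}. Given $p(0)$, $d$ and
the matrices $\mu(X_i)|_{z=1}$, Steps \ref{unstar}--\ref{run} compute
$\tau(p(s)^m)$ for all $1\leq m\leq M$ with $O(nN^3(d+M^3))$ arithmetic
operations and tests for zero.
\end{thm}

\begin{proof}
The output is correct by Proposition \ref{fock}. Steps \ref{unstar} and
\ref{triangular} cost $O(dnN^3)$. Step \ref{run} adds at most $NM$
elements to the table, so $t\leq NM+1$ throughout. Each new element costs
$O(nNt+nt^2)=O(nN^2M^2)$ operations, including the linear combinations.
\end{proof}

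Since $d+M^3\leq2dM^3$, this proves \eqref{oldfine} for every
representation, and in particular for one of minimum size.

\end{document}
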